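\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\one}{\mathbf{1}}
\newcommand{\xss}{x_{\mathrm{ss}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\title{A Short Proof of Consensus in the Friedkin-Johnsen Model With Diminishing Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter gives a short proof of a theorem of Ballotta, V\'ek\'assy, Gil, and Yemini on the Friedkin-Johnsen (FJ) model.
The theorem concerns agents that use a primitive stochastic weight matrix, share one time-varying competition parameter, and initially disagree.
It says that they reach the DeGroot consensus if and only if the parameter tends to zero.
Our proof combines a conserved average with one use of Doeblin's classical splitting.
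It does not solve the recursion, uses no spectral theory, and does not presuppose that the DeGroot model converges.
It also covers non-summable parameters, for which a step of the original argument fails.
For doubly stochastic weights whose second singular value lies in $(0,1)$, we further show that the expression proposed as a lower bound on the convergence rate is an upper bound, attained when that singular value is an eigenvalue.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{epeated} averaging is a basic model of both opinion formation and multi-agent coordination.
In the DeGroot model~\cite{degroot}, agents that average over a well-connected network come to agree.
In the Friedkin-Johnsen (FJ) model~\cite{fj}, they also keep some weight on their initial opinions, and disagreement typically persists; see~\cite{proskurnikov} for time-varying networks.
Letting this weight, called competition, fade over time has been proposed as a defense against malicious agents~\cite{acc,confidence}.
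Such a design should do no harm when nobody is malicious.
Ballotta, V\'ek\'assy, Gil, and Yemini~\cite{bvgy} supplied this guarantee: with a common competition parameter and a primitive weight matrix, a vanishing parameter leads to the DeGroot consensus value.
The later work~\cite{confidence} relies on their result.

The argument in~\cite{bvgy} solves the recursion, splits the solution into two transition matrices, and computes their limits through infinite products and series.
We know of no other proof written for this theorem, but a shorter one can be assembled from standard tools.
One first establishes geometric convergence of the averaging dynamics, then unrolls the perturbed recursion, and finally proves that a convolution tends to zero.
This is the method of Ram, Nedi\'c, and Veeravalli~\cite[Lemmas 3.1, 3.2, 4.1]{ram}, and a similar estimate appears in the recent paper~\cite[Lemma 4.1]{popescu}.
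Input-to-state stability~\cite{jiang} packages the last two steps.
The protocol is also an instance of Halpern's iteration~\cite{halpern}, whose classical convergence theorems, such as~\cite{wittmann}, require a non-summable parameter.

\subsubsection*{Contribution}
First, we prove the main theorem of~\cite{bvgy}, under its original hypotheses, in a few lines and with no auxiliary lemma.
Instead of proving that averaging converges and then perturbing that result, we apply Doeblin's splitting~\cite{doeblin} directly to the perturbed trajectory.
The splitting is the usual tool for proving convergence of finite Markov chains~\cite[Theorem 4.9]{levin}, and comparing a fixed number of perturbed and unperturbed steps is familiar from inhomogeneous chains~\cite[Ch.~4]{seneta}.
We claim neither idea, only the observation that, together with the usual conserved average, they suffice.
Second, for doubly stochastic weights, the same error recursion recovers the upper bound of~\cite{bvgy} on the convergence rate and shows that its lower bound needs an extra hypothesis.
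Finally, we identify the one step of the proof that needs the agents to share their parameter.

\section{Setup}

\subsection{Notation and Mathematical Preliminaries}

We write $\one$ for the all-ones vector, $\norm{z}\doteq\max_i|z^i|$ for the maximum norm, and $\norm{z}_2$ for the Euclidean norm.
The symbol $o(1)$ stands for a vector that tends to zero as $t\to\infty$, and $z\not\parallel\one$ means that $z$ is not a multiple of $\one$.
If a matrix $A$ is nonnegative and all its rows sum to $c$, the triangle inequality gives
\begin{equation}\label{eq:rows}
	\norm{Az}\le c\norm{z}\qquad\forall z.
\end{equation}
Such a matrix is stochastic if $c=1$, and primitive if one of its powers has only positive entries.

\subsection{System Model}

The vector $x_t\in\mathbb{R}^N$ collects the states of $N$ agents at time $t\ge0$.
Agent $i$ gives weight $W_{ij}$ to agent $j$, and throughout the letter $W$ is stochastic and primitive.
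Its Perron eigenvector $v$ satisfies
\begin{equation}\label{eq:perron}
	v\ge0,\qquad v^\top\one=1,\qquad v^\top W=v^\top,
\end{equation}
and we use no other property of $v$.
The nominal consensus value is $\xss\doteq v^\top x_0$.
The model in~\cite{bvgy} also has $W_{ii}>0$, which we do not need.

\subsection{FJ Model With a Common Competition Parameter}

Given any sequence $\lambda_t\in[0,1]$, the agents run
\begin{equation}\label{eq:fj}\tag{FJ}
	x_{t+1}=(1-\lambda_t)Wx_t+\lambda_tx_0.
\end{equation}
Because $W\one=\one$, the error $e_t\doteq x_t-\xss\one$ obeys the same rule:
\begin{equation}\label{eq:error}
	e_{t+1}=(1-\lambda_t)We_t+\lambda_te_0,\qquad v^\top e_0=0.
\end{equation}
For comparison with~\cite{bvgy} only, let $\pi_s^t\doteq\prod_{k=s}^t(1-\lambda_k)$, where $t$ may be infinite and empty products equal one.
Numbered items of~\cite{bvgy} refer to its arXiv version.

\section{Convergence Analysis}

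Section~\ref{sec:consensus} states the main theorem and compares the proofs.
Sections~\ref{sec:rate} and~\ref{sec:nonuniform} treat the convergence rate and non-uniform competition, and neither is needed for the main theorem.

\subsection{Convergence to Consensus}\label{sec:consensus}

The following is~\cite[Theorem 1]{bvgy}.

\begin{thm}[Nominal consensus under~\eqref{eq:fj}]\label{thm:consensus}
Let $W$ be stochastic and primitive, let $\lambda_t\in[0,1]$ for all $t$, and let $x_0\not\parallel\one$.
The following are equivalent:
\begin{enumerate}
	\item $\lim_{t\to\infty}\lambda_t=0$;
	\item $\lim_{t\to\infty}x_t=\xss\one$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:consensus}.
\end{proof}

The reason is that a common parameter never moves the average $v^\top x_t$, so the error always has zero average.
On such vectors, a fixed power of $W$ shrinks the maximum norm by a fixed factor.
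Over that fixed number of steps, the effect of competition tends to zero.
The limit superior of the error is therefore at most a fraction of itself.

\begin{rem}[What the proof avoids]
The standard route described in the introduction begins with a convergence theorem for $W^t$, or with Schur stability of $W-\one v^\top$.
It then needs a second argument, such as a convolution lemma or an adapted norm, to absorb the input.
Appendix~\ref{app:consensus} uses neither stage and cites no result.
In particular, taking $\lambda_t\equiv0$ there proves that the DeGroot model converges.
The converse implication takes one line and needs no distinction according to whether $\lambda_t$ has a limit.
\end{rem}

\begin{rem}[Non-summable competition]\label{rem:gap}
The original proof writes $x_t=(\pi_0^{t-1}W^t+W_t^{\mathrm{in}})x_0$ for a matrix $W_t^{\mathrm{in}}$ and uses $\pi_t^\infty\to1$ to obtain~\cite[Eq.~(A.1)]{bvgy}, namely
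\[
	\lim_{t\to\infty}W_t^{\mathrm{in}}=\one v^\top\sum_{k=0}^\infty\pi_{k+1}^\infty\lambda_k.
\]
If $\sum_t\lambda_t=\infty$, every $\pi_t^\infty$ is zero, and so is the right-hand side.
However, $W_t^{\mathrm{in}}\one=(1-\pi_0^{t-1})\one\to\one$, so the formula fails in this case.
The theorem is unaffected, since our proof makes no assumption on $\sum_t\lambda_t$.
\end{rem}

\subsection{Convergence Rate}\label{sec:rate}

In this subsection we adopt the setting of~\cite[Section III-B]{bvgy}: both $W$ and $W^\top$ are stochastic, and the second largest singular value $\sigma$ of $W$ lies in $(0,1)$.
The convergence rate is
\begin{equation}
	\rho(t)\doteq\sup_{x_0\not\parallel\one}\frac{\norm{e_t}_2}{\norm{e_0}_2}.
\end{equation}
Replacing $W$ by $\sigma$ in~\eqref{eq:error} gives the scalar recursion
\begin{equation}\label{eq:r}
	r_{t+1}=(1-\lambda_t)\sigma r_t+\lambda_t,\qquad r_0=1,
\end{equation}
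whose solution is $r_t=\pi_0^{t-1}\sigma^t+\sum_{k=0}^{t-1}\pi_{k+1}^{t-1}\lambda_k\sigma^{t-1-k}$.

\begin{thm}[Convergence rate of~\eqref{eq:fj}]\label{thm:rate}
Let $W$ be primitive and doubly stochastic with $\sigma\in(0,1)$, and let $\lambda_t\in[0,1]$ for all $t$.
\begin{enumerate}
	\item For every $t$, it holds $\rho(t)\le r_t$.
	\item If $\sigma$ is an eigenvalue of $W$, then $\rho(t)=r_t$ for every $t$.
	\item If $\sigma$ is not an eigenvalue of $W$ and $0<\lambda_0<1$, then $\rho(1)<r_1$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

The second main result of~\cite{bvgy}, Theorem~2 there, asserts that $\underline{\rho}(t)\le\rho(t)\le\bar\rho(t)$.
Here $\underline{\rho}(t)$ is exactly $r_t$, and $\bar\rho(t)$ is $r_t$ plus nonnegative terms~\cite[Eqs.~(8), (11)]{bvgy}.
Part 1) thus implies that upper bound.
By parts 2) and 3), the lower bound holds for all parameter sequences precisely when $\sigma$ is an eigenvalue of $W$, and it is then an equality.
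This is the case, for instance, if $W$ is symmetric and positive semidefinite.

\subsection{Non-Uniform Competition: What Remains True}\label{sec:nonuniform}

Suppose that agent $i$ has its own parameter $\lambda_t^i\in[0,1]$.
With $\Lambda_t\doteq\mathrm{diag}(\lambda_t^1,\dots,\lambda_t^N)$, the protocol becomes
\begin{equation}\label{eq:nonuniform}
	x_{t+1}=(I-\Lambda_t)Wx_t+\Lambda_tx_0.
\end{equation}
The nominal value can then be missed even if $\Lambda_t\to0$~\cite[Proposition 3]{bvgy}.
In our proof, only the conservation of $v^\top x_t$ is lost.
The remaining steps give the following instance of the known principle that vanishing perturbations preserve asymptotic agreement; cf.~\cite[Corollary 5.2]{ram}.

\begin{prop}\label{prop:nonuniform}
Let $W$ be stochastic and primitive.
If $\Lambda_t\to0$, every trajectory of~\eqref{eq:nonuniform} satisfies $x_t-\one v^\top x_t\to0$.
\end{prop}
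\begin{proof}
See Appendix~\ref{app:nonuniform}.
\end{proof}

\section{Numerical Results}

We illustrate the results with a case that can be solved by hand:
\[
	W=\frac14\begin{bmatrix}1&3\\3&1\end{bmatrix},\qquad \lambda_t=\frac1{t+1}.
\]
The parameter is not summable, as in Remark~\ref{rem:gap}.
The eigenvalues of $W$ are $1$ and $-1/2$, so $\sigma=1/2$ is not an eigenvalue.
Since $We_t=-e_t/2$, recursion~\eqref{eq:error} reads $(t+1)e_{t+1}=-te_t/2+e_0$, and~\eqref{eq:r} reads $(t+1)r_{t+1}=tr_t/2+1$.
Summing the geometric series gives, for $t\ge1$,
\[
	\rho(t)=\frac{2\left(1-(-1/2)^t\right)}{3t},\qquad r_t=\frac{2\left(1-(1/2)^t\right)}{t}.
\]
Table~\ref{tab:example} lists the first values.
The error vanishes, as Theorem~\ref{thm:consensus} requires, while $\rho(t)/r_t\to1/3$.
Hence $r_t$ need not be a lower bound even for large $t$.

\begin{table}[h]
	\centering
	\caption{Exact rate and upper bound in the two-agent example}
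	\label{tab:example}
	\begin{tabular}{ccccc}
		\toprule
		$t$ & 1 & 2 & 3 & 4\\
		\midrule
		$\rho(t)$ & $1$ & $1/4$ & $1/4$ & $5/32$\\
		$r_t$ & $1$ & $3/4$ & $7/12$ & $15/32$\\
		\bottomrule
	\end{tabular}
\end{table}

\section{Conclusion}

For primitive stochastic weights and a common competition parameter, the consensus theorem of~\cite{bvgy} follows from a conserved average and one contraction step.
The argument treats summable and non-summable parameters alike.
For doubly stochastic weights with $\sigma\in(0,1)$, a scalar recursion bounds the convergence rate from above and equals it when $\sigma$ is an eigenvalue.

\appendix[Proofs of Results]
\numberwithin{equation}{subsection}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm:consensus}}\label{app:consensus}

\paragraph*{1) implies 2)}
By~\eqref{eq:rows}, \eqref{eq:perron}, and induction on~\eqref{eq:error},
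\begin{equation}\label{eq:invariants}
	v^\top e_t=0,\qquad \norm{e_t}\le\norm{e_0}\qquad\forall t\ge0.
\end{equation}
Since $e_t$ is bounded and $\lambda_t\to0$, \eqref{eq:error} gives $e_{t+1}=We_t+o(1)$.
Fix $m$ such that the smallest entry $\delta$ of $W^m$ is positive.
Applying the last relation $m$ times and then using $v^\top e_t=0$,
\begin{equation}\label{eq:doeblin}
	e_{t+m}=W^me_t+o(1)=\left(W^m-\delta\one v^\top\right)e_t+o(1).
\end{equation}
The matrix in parentheses is nonnegative, because no entry of $v$ exceeds one, and its rows sum to $1-\delta$.
By~\eqref{eq:rows}, the finite number $L\doteq\limsup_{t\to\infty}\norm{e_t}$ satisfies $L\le(1-\delta)L$.
Thus $L=0$.

\paragraph*{2) implies 1)}
If $e_t\to0$, then $\lambda_te_0=e_{t+1}-(1-\lambda_t)We_t\to0$, and $e_0\ne0$ because $x_0\not\parallel\one$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

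Here $v=\one/N$, so $e_t\perp\one$ by~\eqref{eq:invariants}, and $e_0$ ranges over all nonzero vectors orthogonal to $\one$.
The matrix $W^\top W$ is symmetric and stochastic, so its largest eigenvalue is $1$, with eigenvector $\one$.
Its largest eigenvalue on $\one^\perp$ is therefore $\sigma^2$, that is, $\norm{Wz}_2\le\sigma\norm{z}_2$ for $z\perp\one$.

\paragraph*{Part 1)}
From~\eqref{eq:error},
\begin{equation}\label{eq:triangle}
	\norm{e_{t+1}}_2\le(1-\lambda_t)\sigma\norm{e_t}_2+\lambda_t\norm{e_0}_2,
\end{equation}
and induction gives $\norm{e_t}_2\le r_t\norm{e_0}_2$.

\paragraph*{Part 2)}
Let $Wu=\sigma u$ with $u$ real and nonzero.
Then $\one^\top u=\one^\top Wu=\sigma\one^\top u$, so $u\perp\one$.
The choice $x_0=u$ gives $e_t=r_tu$ for all $t$.

\paragraph*{Part 3)}
By compactness, $\rho(1)$ is attained at a unit vector $e_0\perp\one$.
If $\rho(1)=r_1$, then~\eqref{eq:triangle} is an equality at $t=0$.
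Since $0<\lambda_0<1$, this forces $We_0$ to have norm $\sigma$ and to be a nonnegative multiple of $e_0$.
Hence $We_0=\sigma e_0$, contrary to the hypothesis.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:nonuniform}}\label{app:nonuniform}

Each entry of $x_{t+1}$ is a convex combination of entries of $x_t$ and $x_0$.
Thus $\norm{x_t}\le\norm{x_0}$, and~\eqref{eq:nonuniform} gives $x_{t+1}=Wx_t+o(1)$.
The matrix $I-\one v^\top$ commutes with $W$, so $d_t\doteq(I-\one v^\top)x_t$ satisfies $d_{t+1}=Wd_t+o(1)$.
Moreover, $d_t$ is bounded and $v^\top d_t=0$.
Hence~\eqref{eq:doeblin} and the lines after it apply to $d_t$, and $d_t\to0$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{degroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, no.~345, pp. 118--121, 1974.

\bibitem{fj}
N.~E. Friedkin and E.~C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol.~15, no. 3-4, pp. 193--206, 1990.

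\bibitem{proskurnikov}
A.~V. Proskurnikov, R.~Tempo, M.~Cao, and N.~E. Friedkin, ``Opinion evolution in time-varying social influence networks with prejudiced agents,'' \emph{IFAC-PapersOnLine}, vol.~50, no.~1, pp. 11896--11901, 2017.

\bibitem{acc}
L.~Ballotta and M.~Yemini, ``The role of confidence for trust-based resilient consensus,'' in \emph{Proc. American Control Conf.}, 2024, pp. 2822--2829.

\bibitem{confidence}
L.~Ballotta, \'A.~V\'ek\'assy, S.~Gil, and M.~Yemini, ``Confidence boosts trust-based resilience in cooperative multi-robot systems,'' arXiv:2506.08807, 2025.

\bibitem{bvgy}
L.~Ballotta, \'A.~V\'ek\'assy, S.~Gil, and M.~Yemini, ``Friedkin-Johnsen model with diminishing competition,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp. 2679--2684, 2024; arXiv:2409.12601.

\bibitem{ram}
S.~Sundhar Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Distributed stochastic subgradient projection algorithms for convex optimization,'' \emph{J. Optim. Theory Appl.}, vol. 147, pp. 516--545, 2010. Numbering as in arXiv:0811.2595.

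\bibitem{popescu}
I.~Popescu and T.~Vaidya, ``Rank-one fluctuations in averaging-learning dynamics,'' arXiv:2607.18690, 2026.

\bibitem{jiang}
Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, pp. 857--869, 2001.

\bibitem{halpern}
B.~Halpern, ``Fixed points of nonexpanding maps,'' \emph{Bull. Amer. Math. Soc.}, vol.~73, pp. 957--961, 1967.

\bibitem{wittmann}
R.~Wittmann, ``Approximation of fixed points of nonexpansive mappings,'' \emph{Arch. Math.}, vol.~58, pp. 486--491, 1992.

\bibitem{doeblin}
W.~Doeblin, ``Expos\'e de la th\'eorie des cha\^{\i}nes simples constantes de Markoff \`a un nombre fini d'\'etats,'' \emph{Rev. Math. Union Interbalkan.}, vol.~2, pp. 77--105, 1938.

\bibitem{levin}
D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. Providence, RI: Amer. Math. Soc., 2017.

\bibitem{seneta}
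E.~Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd~ed. New York: Springer, 1981.

\end{thebibliography}

\end{document}
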